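# Lower Bounds on Explicit Formulas for the Joint Shrinkage Operator and a Consequence for Color Image Inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative methods for inverse problems with joint sparsity constraints apply the shrinkage operator of an $\ell_q$ norm to the $n$ channel values of each frame coefficient. Explicit formulas for this operator are known for $q\in\{1,2,\infty\}$. We prove that this list is complete for every $n\ge2$. For no other $q$ can the operator be expressed exactly through elementary functions, antiderivatives, and the scalar and fewer-channel shrinkage operators of the same exponent. For rational $q>1$, $q\neq2$, it is an algebraic function of degree at least $3(2^n-1)$ with full symmetric Galois group. For irrational $q$ it cannot even be built in finitely many steps from arbitrary $C^\infty$ functions of $n-1$ variables, algebraic operations and antiderivatives. If the number of steps and the algebraic degrees are bounded, the same holds for all but finitely many rational $q$.

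**MSC:** 12F10, 12H05, 26B40, 47A52, 94A08

**Keywords:** joint sparsity, shrinkage, projection onto $\ell_q$ balls, superpositions, Galois group, Ax's theorem

## 1 Introduction

We ask how explicitly the basic step of iterative joint sparsity regularization can be written down. Given an operator $T$ and data $y^\delta$, one seeks frame coefficients $\mathbf g_\lambda\in\mathbb R^n$, with one entry per channel, that minimize

$$J_\alpha(\mathbf g)=\|y^\delta-T(\mathbf g)\|^2+2\alpha\sum_\lambda\omega_\lambda\|\mathbf g_\lambda\|_q^p,\qquad p\in\{1,q\}.\tag{1.1}$$

Daubechies, Defrise and De Mol [4] analyzed iterated shrinkage for one channel and linear $T$. Fornasier and Rauhut [7] treated joint sparsity, and Teschke and Ramlau [15] extended the joint method to nonlinear $T$. For $p=q$ the penalty decouples, and the shrinkage needs only one function of one variable. For $p=1$ it needs the projection onto a ball of the dual norm $\ell_{q'}$ [15, Proposition 10]. Teschke and Ramlau name $q'\in\{1,2,\infty\}$ as cases in which this projection is explicit, and they use $q=2$ in their experiments. One may hope to extend their list, or at least to reduce the coupled case to scalar functions, as is possible for $q=2$.

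For other exponents the projection is computed by nested root finding, see Liu and Ye [11] and Won, Lange and Xu [16]. The absence of a formula is commonly taken for granted, but we know of no proof. The closest result is due to Lee [10], who computed the Euclidean distance degree [5] of Fermat hypersurfaces, which corresponds to integer $q'$. A large degree does not exclude a solution by radicals. For that one needs Galois groups, as in the work of Bajaj [2] and Duff [6] on other problems. Galois groups, in turn, say nothing about irrational exponents or arbitrary special functions.

Allowing arbitrary functions of fewer variables leads to Hilbert's thirteenth problem. With merely continuous functions there is no obstruction, by Kolmogorov's theorem [9]. Ostrowski [13] gave an explicit function of two variables that is not a superposition of univariate analytic functions and algebraic functions. His proof rests on differential transcendence and cannot apply to the projection, which satisfies algebraic differential equations. Stepanova [14] constructed differentially algebraic functions of two variables that are not superpositions of univariate analytic functions and addition. Here the function is prescribed, and it has any number of variables.

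We prove three results, for every $n\ge2$.

- For irrational $q$, the projection cannot be built in finitely many steps from $C^\infty$ functions of $n-1$ variables, algebraic operations and antiderivatives. Formulas with a bounded number of steps and bounded algebraic degrees fail for all but finitely many $q$, and they fail already at a bounded order of the Taylor expansion (Theorem 5, Corollary 6).
- For rational $q>1$, $q\ne2$, the projection is algebraic of degree at least $3(2^n-1)$, with full symmetric Galois group (Theorem 10).
- A closed formula, as defined in Section 2.2, exists exactly for $q\in\{1,2,\infty\}$ (Theorem 11).

These results concern exact evaluation and do not limit numerical approximation. The bounds in Theorem 5 are not effective. For a fixed rational $q$ we do not exclude long superpositions of arbitrary smooth functions of $n-1$ variables. That question belongs to the algebraic form of Hilbert's problem, see [8].

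Our main outside tool is Ax's theorem [1], which Bianconi [3] used earlier to prove non-definability results. Excluding formulas by first excluding invariants of a differential equation is a strategy known from the Painlevé equations, see Nishioka [12].

Section 2 defines the operator and the classes of formulas. Section 3 shows that, for irrational $q$, the optimality system has no nontrivial rational first integral in any direction. Section 4 deduces the lower bound for smooth formulas. Section 5 treats rational exponents, and Section 6 returns to color image inpainting.

## 2 Setup of the Problem

### 2.1 The Joint Shrinkage Operator

Let $n\ge2$, $1\le q\le\infty$ and $1/q+1/q'=1$. Let $P=P_{n,q}$ be the Euclidean projection of $\mathbb R^n$ onto the unit ball of $\|\cdot\|_{q'}$. Joint shrinkage with threshold $\tau$ is the map $x\mapsto x-\tau P(x/\tau)$, so it suffices to study $P$. Since $P$ is the identity on the ball and commutes with sign changes, we work on

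$$\Omega=\{x\in(0,\infty)^n:\|x\|_{q'}>1\}.$$

For $1<q<\infty$ put $\rho=q'-1=1/(q-1)$. The Lagrange conditions for $a=P(x)$ are

$$x_i=a_i+tb_i,\qquad\sum_{i=1}^na_ib_i=1,\tag{2.1}$$

where $b_i=a_i^\rho$. The functions $a_i,b_i,t$ are positive on $\Omega$, and real analytic by the implicit function theorem. With $\partial_j=\partial/\partial x_j$ we have

$$a_i\,\partial_jb_i=\rho\,b_i\,\partial_ja_i .\tag{2.2}$$

By (2.1), $t$ and $b$ are rational functions of $x$ and $a$:

$$t=\sum_ia_i(x_i-a_i),\qquad b_i=(x_i-a_i)/t.\tag{2.3}$$

The scalar shrinkage function $S_q$ is the inverse of $u\mapsto u+\operatorname{sgn}(u)|u|^{q-1}$. Up to scaling, it is the function needed in (1.1) for $p=q$.

### 2.2 Formulas

Let $U\subset\mathbb R^n$ be open and nonempty, and let $1\le r\le\infty$. A *$C^r$ formula of length $N$* is a list of $C^r$ functions $y_1,\dots,y_N:U\to\mathbb R$. Each member $y$ must arise from the *available* functions, meaning the coordinates and the earlier members, by one of four rules.

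- **(F1)** $y$ is the sum or product of two available functions.
- **(F2)** $y=f(u_1,\dots,u_{n-1})$, where the $u_j$ are available and $f$ is any $C^r$ function on an open subset of $\mathbb R^{n-1}$.
- **(F3)** $y^d+u_1y^{d-1}+\dots+u_d=0$, where the $u_j$ are available and $1\le d\le N$.
- **(F4)** $\partial_1y,\dots,\partial_ny$ are available.

Constants, negation and reciprocals are instances of (F2).

A *closed formula* is a $C^\infty$ formula with two restrictions. Rule (F2) is used only for constants, $1/u$, $\exp$, $\sin$, $\cos$, $S_q$ and the components of $P_{j,q}$ with $j<n$, each where it is smooth. Rule (F3) is used only with $d<3(2^n-1)$. Through (F4), closed formulas include logarithms, real powers and inverse trigonometric functions.

Because $U$ may be small, our results also cover branching and sorting. Suppose a program uses (F1), smooth instances of (F2) and sign tests, and halts on every input from an open set. It has countably many execution paths, each followed on a locally closed set. By Baire's theorem one path is followed on an open set, and there the program is a formula.

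## 3 First Integrals of the Optimality System

To obtain statements that are uniform in $q$, we work with formal series. Let $R$ be an ordered field, $\rho\in R\setminus\mathbb Q$ and $x^0\in R^n$. Let $\mathcal F$ be the fraction field of $R[[x-x^0]]$. Comparing terms of lowest order shows that $-1$ is not a square in $\mathcal F$. We fix units $a_i,b_i,t$ of $R[[x-x^0]]$ that satisfy (2.1) and (2.2).

We use the following theorem of Ax [1, Theorem 3]. Let $F$ be a field of characteristic zero with derivations $\delta_1,\dots,\delta_n$ whose common kernel is $F_0$. Let $z_1,\dots,z_m\in F$ be $\mathbb Q$-linearly independent modulo $F_0$, and let $u_i\in F^\times$ satisfy $\delta_ju_i=u_i\delta_jz_i$ for all $i,j$. Then

$$\operatorname{trdeg}_{F_0}F_0(z,u)\ge m+\operatorname{rank}(\delta_jz_i).$$

**Lemma 1** *Let $F$, $\delta_j$, $F_0$ be as above and $\rho\in F_0\setminus\mathbb Q$. For $1\le i\le n$ let $\xi_i,z_i\in F$ and $u_i,w_i\in F^\times$. Assume that $(\delta_j\xi_i)$ is the identity matrix, that*

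$$\delta_ju_i=u_i\,\delta_jz_i,\qquad\delta_jw_i=\rho\,w_i\,\delta_jz_i,$$

*and that no nontrivial $\mathbb Q(\rho)$-linear combination of the $z_i$ lies in $F_0$. Then $\operatorname{trdeg}_{F_0}F_0(\xi,u,w)\ge2n$.*

*Proof.* Let $h=\operatorname{rank}(\delta_jz_i)$. The $2n$ elements $z_i,\rho z_i$ are $\mathbb Q$-linearly independent modulo $F_0$. By Ax's theorem, $F_0(z,u,w)$ has transcendence degree at least $2n+h$. Hence $F_0(u,w)$ has transcendence degree at least $n+h$.

The $F$-linear combinations of the $\delta_j$ that annihilate all $z_i$ form a space of dimension $n-h$. They vanish on $F_0(u,w)$ and are determined by their values on $\xi$. Adjoining $\xi$ therefore raises the transcendence degree by at least $n-h$. □

Call a field $K$ with $R(x)\subset K\subset\mathcal F$ *admissible* if it is stable under all $\partial_j$ and $a_1,\dots,a_n$ are algebraically independent over $K$.

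**Lemma 2** *The field $R(x)$ is admissible.*

*Proof.* Put $z_i=\log(a_i/a_i(x^0))$. Since $\rho\ne-1$, differentiating (2.1) gives

$$dx_i=(a_i+\rho tb_i)\,dz_i+b_i\,dt,\qquad\sum_ia_ib_i\,dz_i=0.\tag{3.1}$$

The first identity shows that the $dz_i$ span a space of dimension at least $n-1\geq 1$. So the second is their only linear relation, up to a factor.

Suppose $\sum\gamma_i\,dz_i=0$ with $0\ne\gamma\in\mathbb Q(\rho)^n$. Then $\gamma_i=c\,a_ib_i$ for some $c\neq0$, and summation gives $c=\sum\gamma_i$. Thus every $a_ib_i$ is constant, and every $dz_i$ vanishes, a contradiction.

Lemma 1 now applies with $\xi=x$, $u=a$, $w=b$. By (2.3), the $2n$ elements $x_i,a_i$ are algebraically independent over $R$. □

The next proposition is the central step. Its geometric source is the focal set of the $\ell_{q'}$ sphere, where two solutions of (2.1) merge. A first integral must take the same value on both solutions, whereas Ax's theorem makes them algebraically independent.

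**Proposition 3** *Let $K$ be admissible and $D=\sum_jc_j\partial_j$ with $0\ne c\in K^n$. If $\phi\in K(a)$ and $D\phi\in K$, then $\phi\in K$.*

*Proof.* Put $g_i=x_i-a_i$, so that $L=K(a)=K(g)$ is a field of rational functions in $g$. Define

$$m_i=a_i+\rho g_i,\qquad v_i=\frac{g_i}{m_i},\qquad\Delta=\sum_ia_ig_iv_i,\qquad B=\sum_ic_ia_iv_i .$$

At $g=0$ we have the expansions

$$a_iv_i=g_i-\rho\frac{g_i^2}{x_i}+\cdots,\qquad\Delta=\sum_ig_i^2-\rho\sum_i\frac{g_i^3}{x_i}+\cdots.\tag{3.2}$$

In particular $\Delta\ne0$. Write $\beta_i=Da_i/a_i$. By (3.1), $c_i=m_i\beta_i+g_iDt/t$ and $\sum a_ig_i\beta_i=0$. It follows that $Dt/t=B/\Delta$ and

$$\beta_i=\frac{c_i}{m_i}-v_i\frac B\Delta.\tag{3.3}$$

Thus $D$ maps $L$ into itself.

*Step 1: a valuation.* Let $A$ be the local ring of $K[g]$ at $g=0$, a unique factorization domain. The form $\sum g_i^2$ is irreducible over $K$, because $n\ge2$ and $-1$ is not a square. By (3.2), $\Delta$ is therefore prime in $A$. The localization $\mathcal O=A_{(\Delta)}$ is a discrete valuation ring containing $K$.

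An element of $A$ is a unit of $\mathcal O$ if its form of lowest order is not divisible by $\sum g_i^2$. The following elements have order at most one, so they are units:

$$a_i,\quad m_i,\quad g_i,\quad t,\quad B,\quad\frac{\partial\Delta}{\partial g_1},\quad\sum_i\gamma_iv_i\quad(0\ne\gamma\in K^n).\tag{3.4}$$

The element $V=\sum_ia_iv_i\,\partial\Delta/\partial g_i$ is a unit as well. Indeed, (3.2) gives

$$V-2\Delta=-3\rho\sum_ig_i^3/x_i+\cdots.$$

This cubic form is not a multiple of $\sum g_i^2$, since in any such multiple $g_1^3$ and $g_1g_2^2$ have equal coefficients.

*Step 2: a normal form for $D$.* On $L$ we have $D=D^K+\sum_i(Dg_i)\,\partial/\partial g_i$, where $D^K$ differentiates the coefficients. Both $D^K$ and $\partial/\partial g_i$ preserve $K[g]$, and hence $\mathcal O$. By (3.3), $Dg_i-a_iv_iB/\Delta\in\mathcal O$. So $\Delta D$ preserves $\mathcal O$, and

$$\varepsilon:=\Delta\cdot D\Delta\equiv BV\pmod\Delta$$

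is a unit.

The derivation $\delta=\varepsilon^{-1}\Delta D$ preserves $\mathcal O$ and satisfies $\delta\Delta=1$. Extend it by continuity to the completion $\hat L$, and let $\kappa$ be its kernel there. Since $\delta$ lowers every nonzero valuation by exactly one, the nonzero elements of the field $\kappa$ have valuation zero. For $y\in\mathcal O$, the series $\sum_j(-\Delta)^j\delta^jy/j!$ lies in $\kappa$ and is congruent to $y$ modulo $\Delta$. Hence $\kappa$ is a coefficient field, $\hat L=\kappa((\Delta))$, and $\delta=d/d\Delta$.

Let $\varepsilon_0\in\kappa^\times$ be the constant term of $\varepsilon$. Choose $s=\Delta+O(\Delta^2)$ with $d(s^2)/d\Delta=2\varepsilon_0\Delta/\varepsilon$. Then

$$\hat L=\kappa((s)),\qquad D=\frac{\varepsilon_0}{s}\frac d{ds}.\tag{3.5}$$

*Step 3: an involution.* The automorphism $\sigma:s\mapsto-s$ of $\kappa((s))$ commutes with $D$. It fixes $K$ pointwise. For if $y\in K$ had a lowest odd term $s^{2j+1}$, then $D^{j+1}y$ would have a pole, although it lies in $K\subset\mathcal O$.

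Since $D\phi\in K$, we obtain $D(\sigma\phi-\phi)=0$. The odd series $\sigma\phi-\phi$ therefore lies in $\kappa$, so it vanishes. Viewing $\phi$ as a rational function over $K$, we have shown

$$\phi(g)=\phi(\sigma g).\tag{3.6}$$

*Step 4: independence.* By (3.4), $a_i$ and $b_i=g_i/t$ are units. Thus $u_i=\sigma a_i/a_i$ and $w_i=\sigma b_i/b_i$ lie in $1+s\kappa[[s]]$. Put $z_i=\log u_i$. Then $Dz_i=\sigma\beta_i-\beta_i$, and (2.2) gives $D\log w_i=\rho Dz_i$. Both logarithms vanish at $s=0$, so $\log w_i=\rho z_i$.

The derivations $\delta_j=\partial/\partial g_j$ extend by continuity to $\hat L$, and their common kernel $F_0$ contains $K$. The differential equations of Lemma 1 hold with $\xi=g$.

To check the remaining hypothesis, let $z=\sum\gamma_iz_i$ with $0\ne\gamma\in\mathbb Q(\rho)^n$. By (3.3) and (3.4), $\sum\gamma_i\beta_i$ has a simple pole. Hence so does $Dz$. By (3.5), $z$ has valuation exactly one, so it is a unit times $\Delta$. Since $\delta_1\Delta$ is a unit, $\delta_1z\ne0$ and $z\notin F_0$.

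By Lemma 1, $F_0(g,u,w)\subset F_0(g,\sigma g)$ has transcendence degree at least $2n$ over $F_0$. So the $2n$ elements $g_i,\sigma g_i$ are algebraically independent over $K$, and (3.6) forces $\phi\in K$. □

## 4 Lower Bound for Smooth Formulas

We keep the setting of Section 3 and show that the rules of Section 2.2 never lead outside the admissible fields.

**Lemma 4** *Let $K$ be admissible, and let $y\in\mathcal F$ satisfy one of the following conditions:*

1. *$y$ is algebraic over $K$;*
2. *$y=f(u-u(x^0))$, where $f$ is a formal power series over $R$ in $n-1$ variables and $u_1,\dots,u_{n-1}\in K\cap R[[x-x^0]]$;*
3. *$\partial_jy\in K$ for all $j$.*

*Then some admissible field contains $K$ and $y$.*

*Proof.* Let $D$ be as in Proposition 3, with kernel $\mathcal F^D$ in $\mathcal F$. We first claim that $a_1,\dots,a_n$ are algebraically independent over $K(\mathcal F^D)$.

Otherwise there is a polynomial relation with coefficients in the $K$-linear span of $\mathcal F^D$. Expanding these coefficients gives elements $h_1,\dots,h_m\in\mathcal F^D$ that are linearly independent over $K$ but dependent over $K(a)$. Take a shortest relation $\sum\phi_jh_j=0$ over $K(a)$, with one coefficient equal to $1$. Applying $D$ gives a shorter relation, so $D\phi_j=0$ for all $j$. By Proposition 3 all $\phi_j$ lie in $K$. This contradiction proves the claim.

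In case 1 the field $K(y)$ is admissible.

In case 2 the $n-1$ linear equations $Du_j=0$ have a nonzero solution $c\in K^n$. Adjoin to $K$ the values at $u-u(x^0)$ of $f$ and all its partial derivatives. By the chain rule, the resulting field is stable under the $\partial_j$ and is contained in $K(\mathcal F^D)$. By the claim it is admissible.

In case 3 the field $K(y)$ is stable under the $\partial_j$. It is admissible if $y$ is transcendental over $K(a)$. Otherwise let $y^d+p_1y^{d-1}+\dots=0$ be the minimal equation over $K(a)$, and apply $D=\partial_1$. The resulting equation has degree below $d$, so its coefficients vanish. In particular $Dp_1=-d\,Dy\in K$. Proposition 3 gives $p_1\in K$. As $y+p_1/d\in\mathcal F^D$, we have $K(y)\subset K(\mathcal F^D)$, and the claim applies. □

**Theorem 5** *For all $n\ge2$ and $N\ge1$ there are an integer $r$ and a finite set $E\subset\mathbb Q$ with the following property. Let $q\in(1,\infty)\setminus E$ and $x^0\in\Omega$. Then no member of a $C^r$ formula of length at most $N$, defined near $x^0$, has the same Taylor polynomial of degree $r$ at $x^0$ as a component of $P_{n,q}$.*

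*Proof.* Suppose the assertion fails for some $n$ and $N$, and enumerate $\mathbb Q$. For each $\nu$ there is then an exponent $q_\nu$ outside the first $\nu$ rationals, a point $x^0_\nu$, and a $C^\nu$ formula with a member that matches a component of $P_{n,q_\nu}$ to order $\nu$ at $x_\nu^0$. There are only finitely many choices for the rules, their arguments, the member and the component. Passing to a subsequence, we may assume that these choices do not depend on $\nu$.

Let $R$ be the ultrapower of $\mathbb R$ with respect to a nonprincipal ultrafilter on the indices. It is an ordered field. Let $x^0$ and $\rho$ be the classes of $(x^0_\nu)$ and $(1/(q_\nu-1))$. The latter sequence takes each rational value only finitely often, so $\rho\notin\mathbb Q$.

Consider the functions $a_i,b_i,t$, the members of the formula, and the outer functions in (F2). Each of their Taylor coefficients is defined for large $\nu$ and yields an element of $R$. This turns all these functions into formal power series over $R$, and $a_i,b_i,t$ become units.

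Coefficient by coefficient, the relations (2.1), (2.2), (F1)–(F4) and the matching condition are polynomial identities in finitely many Taylor coefficients and $\rho$. Each identity holds for large $\nu$, and hence in $R$. By Lemmas 2 and 4, all members of the formal formula lie in one admissible field. But one member equals some $a_i$, which is transcendental over that field. □

**Corollary 6** *Let $n\ge2$ and let $q>1$ be irrational. No $C^\infty$ formula on a nonempty open subset of $\Omega$ contains a component of $P_{n,q}$, the multiplier $t$, or the distance $\|x-P(x)\|_2$.*

*Proof.* Take Taylor series at one point and apply Lemmas 2 and 4 with $R=\mathbb R$. The components, the multiplier and the squared distance are nonconstant polynomials in $a$ over $\mathbb R(x)$. They therefore lie in no admissible field. □

The restrictions in these results are needed. One cannot allow $n$ variables in (F2), since $P$ itself has $n$ variables. Smoothness cannot be weakened to continuity [9]. The order $r$ must depend on $N$, because Newton's method for (2.1), started at the solution for $x^0$, gives formulas with arbitrarily high order of contact. Finally, every rational $q>1$ belongs to $E$ for large $N$, because $P$ is then algebraic.

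## 5 Galois Group for Rational Exponents

Let $q>1$ be rational and $q\neq2$. Write $\rho=k/l$ with coprime positive integers $k\ne l$. Substituting $a_i=z_i^l$ and $b_i=z_i^k$ in (2.1) leads to

$$Z=\Big\{(z,t)\in\mathbb C^n\times\mathbb C:\sum_iz_i^{k+l}=1\Big\},\qquad\Theta:Z\to\mathbb C^n,\quad x_i=z_i^l+tz_i^k .$$

The variety $Z$ is smooth and irreducible, and $P$ corresponds to a local inverse of $\Theta$. By (2.3) and coprimality, the function field of $Z$ is $\mathbb C(x,a)$.

Where all $z_i\ne0$, put $u_i=tz_i^{k-l}$. There we have

$$dx_i=(1+\rho u_i)\,da_i+b_i\,dt,\qquad\sum_ib_i\,da_i=0.\tag{5.1}$$

So the Jacobian of $\Theta$ is a nonvanishing multiple of

$$Q(z,t)=\sum_ib_i^2\prod_{j\ne i}(1+\rho u_j).\tag{5.2}$$

Fix $\zeta_0$ with $n\zeta_0^{k+l}=1$ and let $p_0=(\zeta_0,\dots,\zeta_0,-\zeta_0^{l-k})$. Then $\Theta(p_0)=0$ and $Q(p_0)=n\zeta_0^{2k}(1-\rho)^{n-1}\ne0$. Thus $\Theta$ is locally biholomorphic at $p_0$. Let $d_n$ be the number of points in a generic fiber.

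**Lemma 7** *We have $d_n\ge(k+l)(2^n-1)$, and $d_n>d_{n-1}$ for $n\ge3$.*

*Proof.* The map $\Theta$ is open at every isolated point of a fiber. So a finite fiber has at most $d_n$ points.

In the fiber over $0$, all nonzero $z_i$ satisfy $z_i^{l-k}=-t$. Their ratios take finitely many values, and the equation of $Z$ shows that the fiber is finite. For each nonempty support, it contains $k+l$ points whose nonzero $z_i$ are all equal. This gives the first bound.

The set $\{x_n=0\}\subset Z$ has dimension $n-1$, so the fiber over $(x',0)$ is finite for generic $x'\in\mathbb C^{n-1}$. For small generic $x'$ it contains $d_{n-1}$ points with $z_n=0$ and a further point near $p_0$. □

**Lemma 8** *The map $\Theta$ is proper over the complement of finitely many hyperplanes through $0$.*

*Proof.* Let $(z,t)\to\infty$ along a sequence in $Z$ with $x=\Theta(z,t)\to x^*$. If $z$ were bounded, then $t\to\infty$ and hence $z\to0$, which is impossible on $Z$. So along a subsequence $z_i\to\infty$ for $i$ in a nonempty set $I$, while the other $z_i$ stay bounded.

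For $i\in I$ put $\zeta_i=z_i(1-x_iz_i^{-l})^{1/(l-k)}$, using the principal branch. Then $\zeta_i^{l-k}=-t$. Along a further subsequence, $\zeta_i=\epsilon_i\zeta$, where $\zeta\to\infty$ and the $\epsilon_i$ are fixed with $\epsilon_i^{l-k}=1$. Expanding $z_i^{k+l}$ in the equation of $Z$ gives

$$\zeta^{k+l}\sum_{i\in I}\epsilon_i^{k+l}+\frac{k+l}{l-k}\,\zeta^k\sum_{i\in I}\epsilon_i^kx_i^*=o(|\zeta|^k).$$

Both sums must vanish. The second places $x^*$ on one of finitely many hyperplanes. □

**Lemma 9** *Let $W\subset\mathbb C^n$ be an irreducible hypersurface that is not a cone with vertex $0$. Over a generic point of $W$, the map $\Theta$ has at most one critical point, and its ramification index there is two.*

*Proof.* Since $W$ is not a cone, no $x_i$ vanishes identically on $W$, and the $n-1$ ratios $x_i/x_1$, $i>1$, are algebraically independent on $W$.

Let $Y$ be a component of the critical hypersurface that dominates $W$. No $z_i$ vanishes identically on $Y$. Nor does $t$, because $\{t=0\}$ is irreducible and $Q=\sum b_i^2$ is not identically zero on it. We will use the identity

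$$x_i^{k-l}t^l=u_i^l(1+u_i)^{k-l}.\tag{5.3}$$

*Step 1: the ramification index.* We claim that $Y$ dominates the hypersurface $\sum z_i^{k+l}=1$. Otherwise $Y$ is a union of lines $\{z\}\times\mathbb C$. Choosing $t$ with $1+\rho u_1=0$ in (5.2) then shows $z_j^{k-l}=z_1^{k-l}$ on $Y$ for some $j\ne1$. By (5.3), $x_j/x_1$ would be constant. This proves the claim.

For distinct positive $z_i$, the polynomial $Q(z,\cdot)$ has degree $n-1$. Its values at the $n$ points $-z_i^{l-k}/\rho$, taken in increasing order, alternate in sign. Its roots are therefore simple for these $z$, and hence for generic $z$. So the Jacobian vanishes to first order along $Y$, and the ramification index is two.

*Step 2: no $u_i$ is constant on $Y$.* Suppose, say, $u_1=c$ on $Y$, where necessarily $c\ne0$. By Step 1 and homogeneity, $Q(z,cz_1^{l-k})=0$ for all $z\in(\mathbb C^\times)^n$. We can choose $z$ so that exactly one of the factors $1+\rho c(z_j/z_1)^{k-l}$ vanishes: the first if $\rho c=-1$, and the second otherwise. Exactly one term of (5.2) then survives, a contradiction.

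*Step 3: uniqueness.* By Step 2, the functions $\eta_i=b_i/(1+\rho u_i)$ are defined at a generic point of $Y$. The equation $Q=0$ reads $\sum\eta_ib_i=0$. From (5.1) and $x_i=(1+\rho u_i)a_i+(1-\rho)tb_i$ we obtain

$$\sum_i\eta_i\,dx_i=0,\qquad\sum_i\eta_ix_i=1\qquad\text{on }Y.$$

Thus $\eta$ is a normalized conormal vector of $W$ and is determined by $x$.

Suppose two distinct critical points $(z,t)$ and $(\tilde z,\tilde t)$ lie over a generic point of $W$. Regard their coordinates as algebraic functions on $W$, and put $w_i=\tilde z_i/z_i$ and $\vartheta=\tilde t/t$. Equality of $x_i$ and of $1/\eta_i$ at the two points gives

$$1-w_i^l=u_i(\vartheta w_i^k-1),\qquad1-w_i^{-k}=\rho u_i(\vartheta w_i^{-l}-1).\tag{5.4}$$

Eliminating $u_i$, we find

$$\rho\,(w_i^l+\vartheta w_i^{-l}-1-\vartheta)=\vartheta w_i^k+w_i^{-k}-1-\vartheta .\tag{5.5}$$

Since $k\ne l$, each $w_i$ is algebraic over $\mathbb C(\vartheta)$. By (5.4) so is $u_i$, unless both of its coefficients vanish. In that case $w_i^l=w_i^k=1$, and hence $w_i=\vartheta=1$.

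The two points are distinct, so some $u_i$ is algebraic over $\mathbb C(\vartheta)$. By Step 2, $\vartheta$ is not constant. Consequently all $u_i$ are algebraic over $\mathbb C(\vartheta)$, and by (5.3) so are all ratios $x_i/x_1$. This is impossible for $n\ge3$.

Let $n=2$. From $\sum\eta_ib_i=\sum\eta_i\tilde b_i=0$ we get $w_1^k=w_2^k$. Subtracting the two equations (5.5) gives

$$(w_1^l-w_2^l)\big((w_1w_2)^l-\vartheta\big)=0.$$

If the first factor vanishes, then $w_1=w_2$, and the equation of $Z$ gives $w_1^{k+l}=1$. Since $\rho\ne1$, (5.4) forces $\vartheta=w_1^{-k}$, a constant. If the second factor vanishes, then $\vartheta=cw_1^{2l}$ with a constant $c\ne0$. Equation (5.5) becomes an equation for $w_1$ over $\mathbb C$ whose top term $cw_1^{2l+k}$ does not cancel. Again $\vartheta$ is constant. Both cases are contradictory. □

**Theorem 10** *Let $n\ge2$ and let $q>1$ be rational, $q\ne2$. On $\Omega$, each component of $P_{n,q}$ is algebraic over $\mathbb C(x)$ of degree $d_n\ge3(2^n-1)$. Its Galois group is the full symmetric group $\mathfrak S_{d_n}$.*

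*Proof.* Choose a hypersurface containing the critical values of $\Theta$ and the hyperplanes of Lemma 8. Write it as $W_0\cup W_1$, where $W_0$ collects the components that are cones with vertex $0$ and $W_1$ the others. Over the complement, $\Theta$ is a connected covering of degree $d_n$. Its monodromy group $G$ is the Galois group of the normal closure of $\mathbb C(x,a)/\mathbb C(x)$. Let $H$ be the normal subgroup generated by the transpositions in $G$.

The kernel of

$$\pi_1\big(\mathbb C^n\setminus(W_0\cup W_1)\big)\to\pi_1(\mathbb C^n\setminus W_0)$$

is normally generated by small loops around the components of $W_1$. By Lemmas 8 and 9, each such loop acts trivially or as a transposition.

Let $U$ be a small ball around $0$. Since $W_0$ is a cone, the map

$$\pi_1\big(U\setminus(W_0\cup W_1)\big)\to\pi_1(U\setminus W_0)\cong\pi_1(\mathbb C^n\setminus W_0)$$

is onto. Hence $G=HG_U$, where $G_U$ consists of the permutations induced by loops in $U$. These fix the sheet through $p_0$. As $G$ is transitive, so is $H$. A transitive group generated by transpositions is symmetric, so $G=\mathfrak S_{d_n}$.

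Point stabilizers in $\mathfrak S_{d_n}$ are maximal subgroups. Each $a_i$ therefore either lies in $\mathbb C(x)$ or generates $\mathbb C(x,a)$. By symmetry, the first alternative would hold for all $i$ and give $d_n=1$. Lemma 7 excludes this, and gives the degree bound because $k+l\ge3$. □

The degree bound is attained at $q=3/2$, by [10, Corollary 2.12].

**Theorem 11** *Let $n\ge2$ and $1\le q\le\infty$. A component of $P_{n,q}$ is given by a closed formula on some nonempty open subset of $\Omega$ if and only if $q\in\{1,2,\infty\}$.*

*Proof.* For $q\in\{1,\infty\}$ the projection is piecewise affine, and for $q=2$ it equals $x/\|x\|_2$ on $\Omega$. Corollary 6 covers irrational $q$. For the remaining $q$, take a closed formula and pass to Taylor series at a point. We work in the fraction field of $\mathbb C[[x-x^0]]$, whose field of constants is $\mathbb C$.

Consider first a step $y=f(u)$, where $f$ is $S_q$ or a component of $P_{j,q}$ with $j<n$. Then $f$ is piecewise algebraic of degree below $d_n$. For $P_{j,q}$ this follows from Lemma 7, the case $j=1$ being trivial. For $S_q$ it follows from $S_q(\zeta^k+\zeta^l)=\zeta^k$ for $\zeta>0$. By continuity of its derivatives, the Taylor series of $f$ satisfies a nontrivial equation $\sum_{i<d_n}c_i(u)f^i=0$ with polynomials $c_i$. If all $c_i$ vanish after substituting $u=u(x)$, first apply a $u$-derivative of the lowest order for which they do not. Thus $y$ has degree below $d_n$ over the field generated by the available functions.

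Expressing $\sin u$ and $\cos u$ through $e^{iu}$, we can now place the formula in a tower of differential fields over $\mathbb C(x)$. Each step adjoins to a field $K$ an element $y$ that has degree below $d_n$, or has all $\partial_jy\in K$, or has all $\partial_jy/y\in K$. In the last two cases, if $y$ is algebraic over $K$, differentiating its minimal equation shows that a power of $y$ lies in $K$. So every step is purely transcendental, cyclic, or of degree below $d_n$.

Since $d_n\ge9$, the alternating group $\mathfrak A_{d_n}$ is perfect and has no proper subgroup of index below $d_n$. By Theorem 10 and induction, the minimal polynomial of $a_i$ over $\mathbb C(x)$ has a Galois group containing $\mathfrak A_{d_n}$ over every field of the tower. Hence $a_i$ lies in none of these fields. □

## 6 Application to Color Image Inpainting

The obstruction belongs to the functional (1.1), so another algorithm cannot avoid it. For $p=1$ and the linear operator $T(\mathbf g)=\mathbf g_{\lambda_0}$, the minimizer has

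$$\mathbf g_{\lambda_0}=y^\delta-\tau P(y^\delta/\tau),\qquad\tau=\alpha\omega_{\lambda_0}.$$

It also appears in the first step of the inpainting scheme of [15, Section 6], where $n=3$ and $p=1$. Let $\phi_\lambda$ be the frame elements, $\mu$ the weight of the color misfit, and $C$ the surrogate constant. Suppose the known fragment occupies a region $D_0$ and has constant color $c\in(0,1)^3$. Start both the outer and the inner iteration at zero. The gray value distortion $(1-\cos\pi u)/2$ used there has derivative zero at $u=0$. By [15, (6.2)], the first inner iterate is therefore

$$\mathbf g_\lambda=\frac{\alpha\omega_\lambda}{C}\,(I-P_{3,q})(\theta_\lambda c),\qquad\theta_\lambda=\frac{\mu}{\alpha\omega_\lambda}\int_{D_0}\phi_\lambda .\tag{6.1}$$

**Corollary 12** *Let $1<q<\infty$, $q\ne2$, and regard (6.1) as a function of $c$ on a nonempty open set where $\|\theta_\lambda c\|_{q'}>1$. It is given by no closed formula. If $q$ is irrational, it is given by no $C^\infty$ formula, even though such formulas may use arbitrary smooth functions of two variables.*

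*Proof.* Rescale and apply Theorem 11 and Corollary 6. □

For example, let $q=3/2$. The uncoupled penalty $p=q$ costs one square root per channel. The coupled penalty $p=1$ leads to an equation of degree $21$ with Galois group $\mathfrak S_{21}$.
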